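# On the minimax estimation of the density-weighted average derivative without compact support

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax rate for estimating the density-weighted average derivative from $n$ i.i.d. observations in $\mathbb R^d$ is determined up to constants. The regression function and the design density $g$ lie in sufficiently large Hölder balls of orders $\beta>1$ and $\gamma>1$. The tails are restricted only by a bound on $\mathbb E(g(X_1)^{-\kappa})$, with $\kappa\in[0,1]$. Without any tail condition ($\kappa=0$), the rate $1/\sqrt n$ is attainable if and only if $\beta+\gamma\ge d/2+2$ and $\gamma\ge(2-d+\sqrt{17d^2+28d+4})/8$. In the plane, the density thus needs exactly $\sqrt2$ derivatives. The upper bound is attained by a wavelet estimator which uses fine scales where the design is sparse. It is asymptotically normal in the interior of the parametric region.

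**Key words and phrases:** Density-weighted average derivative, Minimax rates, Curse of support, Wavelets, U-statistics.

**AMS Subject Classifications:** 62G08, 62G20, 62C20.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$ be i.i.d. observations from the regression model
$$Y_i=f(X_i)+\xi_i,\qquad i\in\{1,\dots,n\}.\tag{1.1}$$
Here $X_i\in\mathbb R^d$ has an unknown density $g$, the function $f$ is unknown, and $\xi_i$ is conditionally centered with bounded conditional variance. Writing $\partial$ for the derivative in the first coordinate, we wish to estimate
$$\delta=\mathbb E\big(g(X_1)\partial f(X_1)\big)=\int g^2(x)\,\partial f(x)\,dx.\tag{1.2}$$
In a single index model, the vector of these derivatives over all coordinates is proportional to the index coefficients (see Stoker (1986) and Powell *et al.* (1989)). The weight $g$ avoids division by an estimated density. This makes $\delta$ the natural parameter when $g$ is not bounded away from zero.

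The kernel estimator of Powell *et al.* (1989) is $\sqrt n$-consistent under strong smoothness conditions. In the recent account of Cattaneo *et al.* (2024), $g$ and $fg$ have more than $d/2+2$ derivatives. Bias reduction by twicing is studied in Newey *et al.* (2004), rougher densities in Schafgans and Zinde-Walsh (2010), and small bandwidths in Cattaneo *et al.* (2014). Orthogonal series were used by Prakasa Rao (1995). For $d=1$, Chesneau *et al.* (2013) expand $\delta$ in a wavelet basis and obtain the parametric rate when $g$ and $fg$ have smoothness above $3/2$ and the support is compact. They leave the noncompact case open, referring to the difficulties it causes in density estimation (Juditsky and Lambert-Lacroix (2004), Reynaud-Bouret *et al.* (2011)).

These works give sufficient conditions. To our knowledge, it was not known how much smoothness is necessary, nor whether the answer depends on the support.

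We answer both questions when $f$ and $g$ have Hölder smoothness $\beta>1$ and $\gamma>1$. Suppose that $\mathbb E(g(X_1)^{-\kappa})$ is bounded for some $\kappa\in[0,1]$. This is no restriction for $\kappa=0$, and it holds with $\kappa=1$ for a bounded support. Set $s=(1+\kappa)\gamma$ and
$$\theta_1=\frac{2(\beta+\gamma-1)}{2(\beta+\gamma)+d},\qquad \theta_2=\frac{4\gamma}{4\gamma+d},\qquad \theta_3=\frac{s\,(s+2\gamma+2d)}{(\gamma+d)(2s+d+2)}.\tag{1.3}$$
For classes of sufficiently large radius, we prove that the minimax rate is
$$n^{-\theta_*},\qquad \theta_*=\min(1/2,\theta_1,\theta_2,\theta_3),$$
with no logarithmic factor.

The exponent $\theta_2$ is the classical one for $\int g^2$ (Bickel and Ritov (1988), Birgé and Massart (1995)), and $\theta_1$ is of the bilinear type studied by Robins *et al.* (2009). The exponent $\theta_3$ expresses a curse of support, and it involves two scales. Narrow isolated bumps of $g$ contribute to $\delta$, but reveal the slope of $f$ only when two observations fall in the same bump. Wider bumps, holding about one observation each, produce accidental close pairs which hide these informative pairs.

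Several ingredients have antecedents. Goldenshluger and Lepski (2020a,b) show that an unbounded support changes the rates for $\mathbb L^p$-norms of a density. Resolutions that depend on the height of a known null density are used for testing by Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021). The density level $n^{-\gamma/(\gamma+d)}$ appears in Patschkowski and Rohde (2016). Our use of three subsamples is in the spirit of Robins *et al.* (2008) and Newey and Robins (2018).

Section 2 fixes the notation. The estimator is built in Section 3 and the assumptions are listed in Section 4. The results are stated in Section 5 and illustrated in Section 6. All proofs are in Section 7.

## 2 Preliminaries and definitions

### 2.1 Wavelet bases on $\mathbb R^d$

Let $|\cdot|$ be the maximum norm, $B(x,r)=\{y:|y-x|\le r\}$ and $\langle u,v\rangle=\int uv$. We use a tensor product basis $(\psi_\mu)$ of $\mathcal C^1$ Daubechies wavelets (see Daubechies (1992) and Meyer (1992)). An index $\mu=(j,k,e)$ consists of a level $j\ge0$, a position $k\in\mathbb Z^d$ and a type $e\in\{0,1\}^d$. The scaling type $e=0$ occurs only at level $0$.

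Set $h_\mu=2^{-j}$ and $x_\mu=2^{-j}k$. There are constants $A\ge1$ and $C$ such that $\psi_\mu$ is supported in $S_\mu=B(x_\mu,Ah_\mu)$ and
$$|\psi_\mu|+h_\mu|\partial\psi_\mu|\le Ch_\mu^{-d/2}.$$
Each point belongs to a bounded number of the sets $S_\mu$ of a given level. For $j\ge1$, both $\psi_\mu$ and $\partial\psi_\mu$ are orthogonal to the polynomials of degree at most $J$, where $J$ can be chosen freely. If $u$ is bounded and continuous, then $u=\sum_\mu\langle u,\psi_\mu\rangle\psi_\mu$ pointwise, the sum being taken level by level.

### 2.2 Hölder norms

For $t>0$, let $r=\lceil t\rceil-1$. The norm $\|u\|_{(t)}$ is the sum of the supremum norms on $\mathbb R^d$ of the partial derivatives of $u$ of order at most $r$, and of the $(t-r)$-Hölder constants of those of order $r$. The Taylor polynomial of such a function always means the one of degree $r$.

## 3 A wavelet estimator with design-dependent resolution

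For $z=(x,y)$ and $z'=(x',y')$, set
$$Q_\mu(z,z')=\psi_\mu(x)\,\partial\psi_\mu(x')\,(y-y'),\qquad Q^\circ_\mu(z,z')=\psi_\mu(x)\,\partial\psi_\mu(x')\,(x-x').$$
Let $w_\mu=\mathbb E\,Q_\mu(Z_1,Z_2)\in\mathbb R$ and $v_\mu=\mathbb E\,Q^\circ_\mu(Z_1,Z_2)\in\mathbb R^d$.

**Proposition 3.1** *Suppose that $\|f\|_{(\beta)}$ and $\|g\|_{(\gamma)}$ are finite, with $\beta,\gamma>1$ and $J\ge\beta+\gamma$. Then $\delta=\sum_\mu w_\mu$, and the series converges absolutely.*

**Remark 3.1** This is an antisymmetrized version of the expansion of Chesneau *et al.* (2013). Each term is unchanged when a constant is added to $f$. This gains a factor $h_\mu$ in the part of $w_\mu$ that is quadratic in the roughness of $g$.

Split the data into three disjoint subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=\lfloor n/3\rfloor$. For a tuning exponent $\theta\in(0,1)$, set
$$\varepsilon=m^{-\theta},\qquad \ell=m^{-1/(\gamma+d)},\qquad \lambda_0=\ell^\gamma .$$
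For $u,v>0$, let $[u;v]$ be the power function $\lambda\mapsto a\lambda^c$ on $[\lambda_0,1]$ which equals $u$ at $\lambda_0$ and $v$ at $1$. Define
$$T(\lambda)=\Big(\frac{\lambda^{1+\kappa}}{m^2\varepsilon^2}\Big)^{1/(d+2)},\qquad T_0=T(\lambda_0),\qquad T_1=T(1),$$
$$T^\circ=\big[T_0;\min(T_1,\varepsilon^{1/(2\gamma)})\big],\qquad b=[\ell;b_1],\qquad b_1=\max(\ell,m^{-1/(d+2)},T_1).$$

*Step 1: heights of the design density.* Let $N(x)$ be the number of design points of $\mathcal D_1$ in $B(x,\ell)$. Set
$$\hat\lambda(x)=\min\big(1,\lambda_0(1+N(x))\big),\qquad \hat\lambda_\mu=\max(\hat\lambda(x_\mu),h_\mu^\gamma),$$
$$\mathcal A=\{\mu:\ h_\mu\ge T(\hat\lambda_\mu)\},\qquad \mathcal B=\{\mu:\ T^\circ(\hat\lambda_\mu)\le h_\mu<T(\hat\lambda_\mu)\}.$$

*Step 2: slopes.* Let $b_\mu=b(\hat\lambda_\mu)$. Let $\mathbf u_i$ be the vector of monomials of degree less than $\beta$ in $(X_i-x_\mu)/b_\mu$, and set
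$$\Gamma_\mu=\frac1{m\hat\lambda_\mu b_\mu^d}\sum_{i\in\mathcal D_2}\mathbf u_i\mathbf u_i^\top\,\mathbf 1\{|X_i-x_\mu|\le b_\mu\}.$$
Fix a large constant $C_*$. If the eigenvalues of $\Gamma_\mu$ lie in $[1/C_*,C_*]$, fit a polynomial of degree less than $\beta$ by least squares to the observations of $\mathcal D_2$ in $B(x_\mu,b_\mu)$, and let $\hat a_\mu$ be its gradient at $x_\mu$. Otherwise let $\hat a_\mu=0$.

*Step 3: U-statistic.* Set
$$\tilde\delta=\frac1{m(m-1)}\sum_{i\ne i'\in\mathcal D_3}Q(Z_i,Z_{i'}),\qquad Q=\sum_{\mu\in\mathcal A}Q_\mu+\sum_{\mu\in\mathcal B}\hat a_\mu\cdot Q^\circ_\mu.\tag{3.1}$$
Only finitely many terms are nonzero. The estimator $\hat\delta$ is the mean of the three versions of $\tilde\delta$ obtained by permuting the subsamples cyclically.

**Remark 3.2** The rule defining $\mathcal A$ keeps a fine term when the local count is *small*, because its variance is then small. On $\mathcal B$, the noisy difference $Y_i-Y_{i'}$ is replaced by its prediction $\hat a_\mu\cdot(X_i-X_{i'})$.

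## 4 Model assumptions

Let $\beta>1$, $\gamma>1$, $\kappa\in[0,1]$ and $L\ge1$.

### 4.1 Assumptions on the noise and on smoothness

**H1.** $\mathbb E(\xi_1|X_1)=0$ and $\mathbb E(\xi_1^2|X_1)\le L$.

**H2.** $\|f\|_{(\beta)}\le L$.

**H3.** $\|g\|_{(\gamma)}\le L$.

### 4.2 Assumption on the tails

**H4.** $\mathbb E(g(X_1)^{-\kappa})=\int_{\{g>0\}}g^{1-\kappa}\le L$.

Assumption **H4** is void for $\kappa=0$. For $\kappa=1$, it bounds the Lebesgue measure of $\{g>0\}$. By the Hölder inequality, a bound on $\mathbb E|X_1|^q$ implies it for any $\kappa<q/(q+d)$ and a suitable $L$.

We denote by $\mathcal P=\mathcal P(\beta,\gamma,\kappa,L)$ the set of laws of $Z_1$ satisfying **H1**–**H4**.

## 5 Main results

Throughout, $n$ is large enough. The constants $c,C>0$ depend neither on $n$ nor on the law in $\mathcal P$. Set
$$\Pi(x,y)=2g(x)\partial f(x)-2(y-f(x))\,\partial g(x),\qquad \eta=\min(\beta,\gamma)-1.$$

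### 5.1 The minimax rate

Call $\theta$ *admissible* if $\theta=\theta_*$, or if $\min(\theta_1,\theta_2,\theta_3)>1/2$ and $\theta>1/2$ is sufficiently close to $1/2$.

**Proposition 5.1** *Let $J\ge\beta+\gamma$, let $\theta$ be admissible and let $C_*$ be large enough. Then, uniformly on $\mathcal P$,*
$$\mathbb E\Big(\hat\delta-\delta-\frac1{3m}\sum_{i=1}^{3m}(\Pi(Z_i)-2\delta)\Big)^2\le C\Big(\varepsilon^2+\frac{T_1^{2\eta}}m\Big).$$

**Proposition 5.2** *There is $L_0=L_0(d,\beta,\gamma)$ such that, for $L\ge L_0$, every estimator $\check\delta$ satisfies $\sup_{\mathcal P}\mathbb E|\check\delta-\delta|\ge cn^{-\theta_*}$. This holds even if the noise is known to be standard normal and independent of the design. The bound $cn^{-\min(1/2,\theta_1,\theta_2)}$ holds even if $g$ is also known to be supported in $[-1,1]^d$.*

Together, the two propositions give the main theorem.

**Theorem 5.1** *Let $d\ge1$, $\beta,\gamma>1$, $\kappa\in[0,1]$ and $L\ge L_0$. Let $\hat\delta$ be as in Proposition 5.1, with $\theta=\theta_*$. Then*
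$$cn^{-\theta_*}\le\inf_{\check\delta}\sup_{\mathcal P}\mathbb E|\check\delta-\delta|\le\sup_{\mathcal P}\big(\mathbb E(\hat\delta-\delta)^2\big)^{1/2}\le Cn^{-\theta_*}.$$

### 5.2 The parametric region

**Theorem 5.2** *Under the assumptions of Theorem 5.1, the rate $1/\sqrt n$ is attainable uniformly on $\mathcal P$ if and only if*
$$\beta+\gamma\ge\frac d2+2,\qquad \gamma\ge\frac d4,\qquad 2s(s+\gamma+d)\ge(d+2)(\gamma+d).\tag{5.1}$$
*If the three inequalities are strict and $\theta>1/2$ is admissible, then, for every law in $\mathcal P$,*
$$\sqrt n(\hat\delta-\delta)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\mathbb V(\Pi(Z_1))\big).\tag{5.2}$$

The limit (5.2) is the one obtained by Powell *et al.* (1989) under stronger conditions. Their estimator is
$$\hat\delta^K=\frac1{n(n-1)h^{d+1}}\sum_{i\ne i'}\partial K\Big(\frac{X_i-X_{i'}}h\Big)(Y_{i'}-Y_i).$$
The next result limits what it can achieve, whatever the order of the kernel.

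**Proposition 5.3** *Let $K\neq0$ be even, $\mathcal C^2$ and compactly supported, and let $L\ge L_0$. For every deterministic $h\in(0,1]$,*
$$\sup_{\mathcal P}\big(\mathbb E(\hat\delta^K-\delta)^2\big)^{1/2}\ge cn^{-2s/(2s+d+2)}.$$
*Hence $\hat\delta^K$ can attain the parametric rate for this risk only if $s\ge(d+2)/2$.*

### 5.3 The case without tail condition

For $\kappa=0$, the conditions (5.1) reduce to
$$\beta+\gamma\ge\frac d2+2,\qquad \gamma\ge\gamma_d:=\frac{2-d+\sqrt{17d^2+28d+4}}8.\tag{5.3}$$
Here one estimator covers the whole region. Take $J\ge d/2+3$. Compute $\hat\lambda_\mu$ with $\gamma_d$ in place of $\gamma$, and use (3.1) with
$$\mathcal A=\{\mu:\ h_\mu\ge\tau\,(\hat\lambda_\mu/m)^{1/(d+2)}\},\qquad\mathcal B=\emptyset.$$
Let $\hat\delta_\tau$ be the mean of the three cyclic versions. It does not depend on $\beta$, $\gamma$ or $L$.

**Theorem 5.3** *Suppose that **H1**–**H3** hold with $\beta,\gamma>1$ satisfying (5.3). Then $\mathbb E(\hat\delta_1-\delta)^2\le C/n$. If both inequalities in (5.3) are strict, then $\hat\delta_{\ln n}$ satisfies (5.2).*

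**Remark 5.1** Since $\gamma_1=1$, the support plays no role in dimension one. For $\beta,\gamma>1$, the parametric rate is attainable exactly when $\beta+\gamma\ge5/2$. This answers the question of Chesneau *et al.* (2013) for independent observations. In our classes, their conditions correspond to $\beta,\gamma>3/2$.

**Remark 5.2** Suppose that the observations are stationary and geometrically absolutely regular, with marginal law in $\mathcal P$. Keeping one observation in every $\lceil C\ln n\rceil$ gives a sample within total variation $n^{-2}$ of an i.i.d. one. The estimator, truncated to $[-L^2,L^2]$, then attains $(\ln n/n)^{\theta_*}$. We make no claim under $\rho$-mixing or $\alpha$-mixing alone.

## 6 Illustration of the thresholds

Table 1 gives the smoothness of $g$ required for the parametric rate when $f$ is smooth enough. It is computed from (5.1) and Proposition 5.3. An entry $1$ means no restriction beyond $\gamma>1$.

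*Table 1: thresholds on $\gamma$.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Exact, $\kappa=1$ | 1 | 1 | 1 | 1.058 | 1.25 | 2.5 |
| Necessary for $\hat\delta^K$, $\kappa=1$ | 1 | 1 | 1.25 | 1.5 | 1.75 | 3 |
| Exact, $\kappa=0$ | 1 | $\sqrt2$ | 1.816 | 2.212 | 2.607 | 4.568 |
| Necessary for $\hat\delta^K$, $\kappa=0$ | 1.5 | 2 | 2.5 | 3 | 3.5 | 6 |

For $\kappa=1$, direct computation gives $\theta_3\ge\theta_2$ if $\gamma\ge2$. It also gives $\theta_3\ge1/2$ if $d\le3$, or if $d\ge5$ and $\gamma\ge d/4$. With the last statement of Proposition 5.2, this has two consequences for densities supported in $[-1,1]^d$:

- the minimax exponent is $\min(1/2,\theta_1,\theta_2)$ whenever $d\le3$ or $\gamma\ge2$;
- for $d\ne4$, the parametric rate is attainable if and only if $\beta+\gamma\ge d/2+2$ and $\gamma\ge d/4$.

## Conclusion

For independent observations and $\beta,\gamma>1$, the four exponents $1/2,\theta_1,\theta_2,\theta_3$ describe the difficulty of estimating $\delta$ under **H1**–**H4**. Removing the tail condition costs nothing in dimension one, and raises the required smoothness in every higher dimension. Adaptation outside the parametric region and the case $\min(\beta,\gamma)\le1$ are not treated here.

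## 7 Proofs

We write $h=h_\mu$ when the index is clear, and $\|\cdot\|_2$ for the norm of $\mathbb L^2(\mathbb P)$. Set
$$p_\mu=\int_{S_\mu}g,\qquad q_\mu=\min(p_\mu,h^{d+\gamma}).$$
On each level, $\sum_\mu p_\mu\le C$.

### 7.1 On the expansion of $\delta$

Let $\pi_\mu(z)=\mathbb E\,Q_\mu(z,Z_1)+\mathbb E\,Q_\mu(Z_1,z)$, that is,
$$\pi_\mu(x,y)=\psi_\mu(x)\langle(y-f)g,\partial\psi_\mu\rangle-\partial\psi_\mu(x)\langle(y-f)g,\psi_\mu\rangle.$$
Define $\pi_\mu^\circ$ in the same way from $Q_\mu^\circ$. It is given by the same formula with $x-\cdot$ in place of $y-f$.

**Lemma 7.1** *Under **H1**–**H3**, with $J\ge\beta+\gamma$,*
$$|w_\mu|\le C(q_\mu h^\gamma+p_\mu h^{\beta+\gamma-1}),\qquad|v_\mu|\le Cq_\mu h^\gamma,$$
$$|w_\mu-\nabla f(x_\mu)\cdot v_\mu|\le C(q_\mu h^{\gamma+1}+p_\mu h^{\beta+\gamma-1}),$$
$$|\pi_\mu(z)|\le C(1+|y|)h^\eta\mathbf 1_{S_\mu}(x),\qquad|\pi^\circ_\mu(z)|\le Ch^\gamma\mathbf 1_{S_\mu}(x).$$

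*Proof.* Let $\chi$ be $\psi_\mu$ or $h\,\partial\psi_\mu$. For every polynomial $P$ of degree less than $\beta$,
$$|\langle Pg,\chi\rangle|\le Ch^{-d/2}q_\mu\sup_{S_\mu}|P|.\tag{7.1}$$
The bound with $p_\mu$ is immediate, and it suffices at level $0$. At higher levels, subtracting from $g$ its Taylor polynomial at $x_\mu$ gives the bound with $h^{d+\gamma}$.

Write $f=P_f+r$, where $P_f$ is the Taylor polynomial at $x_\mu$. Then $|\langle rg,\chi\rangle|\le Ch^{\beta-d/2}p_\mu$. Since $p_\mu\le Ch^d$, we get $|\langle(y-f)g,\chi\rangle|\le C(1+|y|)h^{d/2+1+\eta}$. This bounds $\pi_\mu$, and (7.1) bounds $\pi_\mu^\circ$.

The linear form
$$\mathcal L(u)=\langle ug,\psi_\mu\rangle\langle g,\partial\psi_\mu\rangle-\langle g,\psi_\mu\rangle\langle ug,\partial\psi_\mu\rangle$$
vanishes on constants. It maps $f$ to $w_\mu$ and the coordinate functions to the components of $v_\mu$. By the above,
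$$|\mathcal L(P)|\le Cq_\mu h^{\gamma-1}\sup_{S_\mu}|P|,\qquad|\mathcal L(r)|\le Cp_\mu h^{\beta+\gamma-1}.$$
Apply this with $P$ equal to $P_f-f(x_\mu)$, to the components of $x-x_\mu$, and to $P_f$ minus its affine part. $\square$

**Proof of Proposition 3.1**

Fix $y$ and let $u=(y-f)g$. Integration by parts gives $\sum_\mu\langle u,\partial\psi_\mu\rangle\psi_\mu=-\partial u$. The series $\sum_\mu\langle u,\psi_\mu\rangle\partial\psi_\mu$ converges uniformly by the preceding proof, so its sum is $\partial u$. Hence
$$\sum_\mu\pi_\mu=-2\partial u=\Pi.\tag{7.2}$$
Moreover, $\sum_\mu|\pi_\mu|\le C(1+|y|)$. Take expectations in (7.2), using $\mathbb E\pi_\mu(Z_1)=2w_\mu$ and $\mathbb E\Pi(Z_1)=2\delta$. $\square$

### 7.2 Auxiliary results

The endpoint values of all power functions below are fixed powers of $m$. Their exponents therefore do not depend on $m$. An inequality between two power functions need only be checked at $\lambda_0$ and at $1$. Set $V=[\ell^{-2};1]$.

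**Lemma 7.2** *Let $\theta$ be admissible. Then*
$$T_0\le\ell,\qquad T_0^s\le\varepsilon,\qquad T_1^{\beta+\gamma-1}\le\varepsilon,\qquad T_1^{2\gamma}\max(T_1,b_1^\gamma)\le\varepsilon,\tag{7.3}$$
*and $b_1=\ell$ if $\gamma>2$. For some $c>0$,*
$$T^\circ\le T\le b,\qquad b(\lambda)^\gamma=\lambda(\lambda_0/\lambda)^c,\qquad\max\Big(1,\frac1{m\lambda b^{d+2}}\Big)\le V\le T^{-2}.\tag{7.4}$$
*If $T^\circ\ne T$, then $\beta>\gamma+1$ and*
$$\lambda^{1+\kappa}(T^\circ)^{-d}V\le(m\varepsilon)^2.\tag{7.5}$$

*Proof.* The inequalities $\theta\le\theta_1$, $\theta\le\theta_2$ and $\theta\le\theta_3$ are respectively equivalent to
$$T_1^{\beta+\gamma-1}\le\varepsilon,\qquad\varepsilon^{-d/(2\gamma)}\le(m\varepsilon)^2,\qquad T_0^s\le\varepsilon.$$
Suppose first that $\theta\le1/2$. Then $T_0^{d+2}\le\ell^{s+\gamma+d}<\ell^{d+2}$. Also $T_1\le m^{-1/(d+2)}$, which is less than $\ell$ if $\gamma>2$, and $b_1^\gamma\le m^{-1/(d+2)}$. The last inequality of (7.3) thus follows from $\theta(4\gamma+d+2)\le4\gamma+1$, which holds because $\theta\le\theta_2$ and $2\theta\le1$.

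If $\min_i\theta_i>1/2$, the required inequalities between exponents are all strict at $\theta=1/2$. They persist for slightly larger $\theta$.

If $T^\circ\ne T$, then $T_1^{2\gamma}>\varepsilon\ge T_1^{\beta+\gamma-1}$, so $\beta>\gamma+1$. Finally, (7.4) and (7.5) follow by checking the endpoints, using $m\lambda_0\ell^d=1$ and the fact that $b_1$ is a negative power of $m$. $\square$

Let $\bar g(x,r)$ be the mean of $g$ on $B(x,r)$. The population versions of the heights in Step 1 are
$$\lambda(x)=\min\big(1,\lambda_0(1+\mathbb EN(x))\big)=\min\big(1,\lambda_0+2^d\bar g(x,\ell)\big),\qquad\lambda_\mu=\lambda(x_\mu)\vee h_\mu^\gamma.$$
Call a radius $r\in(0,1]$ *tame* if $r\le\ell$ or $\gamma\le2$, and call $\mu$ tame if $h_\mu$ is. By Lemma 7.2, every $r\le b_1$ is tame.

**Lemma 7.3** *For $0<r\le1$ and $a\ge1$,*
$$\sup_{B(x,ar)}g\le C_a(\bar g(x,r)+r^\gamma).\tag{7.6}$$
*In particular, $g(x)\le C\lambda(x)$. If $r$ is tame and $|x-y|\le ar$, then*
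$$\lambda(y)\vee r^\gamma\le C_a(\lambda(x)\vee r^\gamma).\tag{7.7}$$

*Proof.* The Taylor polynomial $P$ of $g$ at $x$ is within $Cr^\gamma$ of $g$ on $B(x,ar)$. By equivalence of norms on polynomials, $\sup_{B(x,ar)}|P|$ is at most a constant times the mean of $|P|$ on $B(x,r)$. Since $g\ge0$, this gives (7.6).

As $g\le L$, we have $\lambda_0+\bar g(x,\ell)\le C\lambda(x)$. Thus (7.6) at radius $\ell$ gives $g\le C\lambda$, and also (7.7) for $r\le\ell$. If $\gamma\le2$, then
$$g(x+u)\le g(x+u)+g(x-u)\le2g(x)+C|u|^\gamma,$$
which gives (7.7) for $r>\ell$. $\square$

The tail condition enters through the measure
$$\nu(dx)=\Big(g(x)^{1-\kappa}\mathbf 1\{g(x)>0\}+\lambda(x)^{1-\kappa}\mathbf 1\{\lambda(x)\ge2\lambda_0\}\Big)dx.$$
Set $\nu_\mu=\nu(S_\mu)$ and $\varpi(t)=\min(t,1/t)$.

**Lemma 7.4** *Let $U\in\{T,T^\circ\}$, $D_U=[\varepsilon;U(1)^{2\gamma}]$ and $t_\mu=h_\mu/U(\lambda_\mu)$. For tame $\mu$,*
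$$\sup_{S_\mu}g\le C\lambda_\mu,\qquad p_\mu\le C\lambda_\mu^\kappa\nu_\mu,\tag{7.8}$$
$$q_\mu h_\mu^\gamma\le C\nu_\mu D_U(\lambda_\mu)(t_\mu+t_\mu^{2\gamma}).\tag{7.9}$$
*Moreover,*
$$\sum_{\mu\text{ tame}}\nu_\mu\varpi(t_\mu)\le C.\tag{7.10}$$

*Proof.* The bounds (7.8) follow from Lemma 7.3.

*Proof of (7.9).* By (7.6) and $\kappa\le1$,
$$\nu_\mu\ge cp_\mu(p_\mu h^{-d}+h^\gamma)^{-\kappa}\ge cq_\mu h^{-\gamma\kappa}.$$
Hence $q_\mu h^\gamma\le C\nu_\mu h^s$. Let $C_0$ be a large constant. If $\lambda_\mu\le C_0\lambda_0$, then
$$h^s\le Ct_\mu^sT_0^s\le Ct_\mu^sD_U(\lambda_\mu),$$
and (7.9) follows since $1\le s\le2\gamma$.

If $\lambda_\mu>C_0\lambda_0$, we claim that $q_\mu h^\gamma\le C\nu_\mu h^{2\gamma}\lambda_\mu^{\kappa-1}$. When $\lambda_\mu\le C_0h^\gamma$, this follows from $q_\mu h^\gamma\le C\nu_\mu h^s$. Otherwise, (7.7) gives $\lambda(x)\ge c\lambda_\mu\ge2\lambda_0$ on $S_\mu$. Then $\nu_\mu\ge ch^d\lambda_\mu^{1-\kappa}$, and the claim follows from $q_\mu\le h^{d+\gamma}$.

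It remains to note that $U^{2\gamma}\lambda^{\kappa-1}\le D_U$. At $1$ this is an equality. At $\lambda_0$ it reads $T_0^{2\gamma}\ell^{s-2\gamma}\le\varepsilon$, which follows from (7.3).

*Proof of (7.10).* If $\lambda(x)\ge2\lambda_0$, then $\bar g(x,\ell)\ge c\lambda(x)$, while $g\le C\lambda(x)$ on $B(x,\ell)$. So $\lambda(x)^{1-\kappa}$ is at most a constant times the mean of $g^{1-\kappa}\mathbf 1\{g>0\}$ on $B(x,\ell)$. Integrating in $x$ and using **H4** gives $\nu(\mathbb R^d)\le C$.

By (7.7) and bounded overlap, it now suffices to bound, uniformly in $x$, the sum over dyadic $h\le1$ of
$$\varpi\big(h/U(\lambda(x)\vee h^\gamma)\big).$$
The terms with $h^\gamma\le\lambda(x)$ belong to a two-sided geometric series. For the others, $h>\ell$, and (7.4) bounds the term by $U(h^\gamma)/h\le(\ell/h)^c$. $\square$

We next control the first two subsamples. The ratio $\hat\lambda_\mu/\lambda_\mu$ lies between $1$ and $(1+N(x_\mu))/(1+\mathbb EN(x_\mu))$. The binomial Chernoff bounds therefore give $\mathbb E(\hat\lambda_\mu/\lambda_\mu)^u\le C_u$ for every real $u$.

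Let $R$ be a power function with fixed exponent, and let $u\ge0$ and $\tau\ge1$. In the notation of Lemma 7.4, the Markov inequality yields
$$\begin{aligned}\mathbb E\big(R(\hat\lambda_\mu)\mathbf 1\{h\ge\tau U(\hat\lambda_\mu)\}\big)&\le C_uR(\lambda_\mu)\min(1,(t_\mu/\tau)^u),\\ \mathbb E\big(R(\hat\lambda_\mu)\mathbf 1\{h<\tau U(\hat\lambda_\mu)\}\big)&\le C_uR(\lambda_\mu)\min(1,(\tau/t_\mu)^u).\end{aligned}\tag{7.11}$$

Write $\hat a_\mu=\sum_{i\in\mathcal D_2}\omega_{\mu i}Y_i$ and $\bar a_\mu=\sum_{i\in\mathcal D_2}\omega_{\mu i}f(X_i)$. Let $\Omega_\mu$ be the event that $\mu\in\mathcal B$ and the eigenvalue condition of Step 2 fails.

**Lemma 7.5** *Suppose that $T^\circ\ne T$, that $h_\mu<T_1$ and that $C_*$ is large enough. Then $\mathbb E(|\hat a_\mu|^2\,|\,\mathcal D_1)\le CV(\hat\lambda_\mu)$. On $\{\mu\in\mathcal B\}$,*
$$|\omega_{\mu i}|\le\frac C{m\hat\lambda_\mu\max(h,|X_i-x_\mu|)^{d+1}},\qquad|\bar a_\mu-\nabla f(x_\mu)|\le C(b_\mu^\gamma+\mathbf 1_{\Omega_\mu}).$$
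*Finally, $\mathbb P(\Omega_\mu)\le C_u(\lambda_0/\lambda_\mu)^u$ for every $u>0$.*

*Proof.* If the eigenvalue condition fails, the weights vanish. If it holds, at most $C_*m\hat\lambda_\mu b_\mu^d$ design points lie in $B(x_\mu,b_\mu)$, and each has weight at most $C/(m\hat\lambda_\mu b_\mu^{d+1})$. Thus
$$\sum_i|\omega_{\mu i}|\le\frac C{b_\mu},\qquad\sum_i|\omega_{\mu i}|^2\le\frac C{m\hat\lambda_\mu b_\mu^{d+2}}.$$
The fit reproduces polynomials, so $|\bar a_\mu-\nabla f(x_\mu)|\le Cb_\mu^{\beta-1}\le Cb_\mu^\gamma$. With (7.4), and since $h<b_\mu$ on $\mathcal B$, this proves all but the last assertion.

If $\lambda_\mu=h^\gamma$, then (7.11) gives $\mathbb P(\mu\in\mathcal B)\le C_u(T(\lambda_\mu)/h)^u$ for all $u$, and (7.4) concludes.

We may therefore assume that $\lambda_\mu=\lambda(x_\mu)$, and that $\lambda_\mu/\lambda_0$ exceeds a large constant. Outside an event of probability $Ce^{-c\lambda_\mu/\lambda_0}$, we have $\hat\lambda_\mu/\lambda_\mu\in[1/2,2]$. Fix such a $\mathcal D_1$. The radius $b_\mu\ge\ell$ is tame, and $b_\mu^\gamma/\lambda_\mu$ is small by (7.4). Lemma 7.3 gives
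$$\sup_{B(x_\mu,b_\mu)}g\le C\lambda_\mu,\qquad\bar g(x_\mu,b_\mu)\ge c\,\bar g(x_\mu,\ell)-b_\mu^\gamma\ge c\lambda_\mu.$$

So $\mathbb E(\Gamma_\mu|\mathcal D_1)$ is the Gram matrix of the monomials for a weight $w$ on $[-1,1]^d$ with $0\le w\le C$ and $\int w\ge c$. These weights form a weak-$*$ compact set, and each Gram matrix is positive definite. The eigenvalues therefore lie in $[2/C_*,C_*/2]$ for $C_*$ large.

The Bernstein inequality, applied to each entry, bounds the conditional probability of failure by $C\exp(-cm\hat\lambda_\mu b_\mu^d)\le Ce^{-c\lambda_\mu/\lambda_0}$. $\square$

### 7.3 Proofs of the upper bounds

**Proof of Proposition 5.1**

It is enough to prove the corresponding bound for $\tilde\delta$, with the mean taken over $\mathcal D_3$. Set
$$\bar\delta=\sum_{\mathcal A}w_\mu+\sum_{\mathcal B}\hat a_\mu\cdot v_\mu,\qquad\pi=\sum_{\mathcal A}\pi_\mu+\sum_{\mathcal B}\hat a_\mu\cdot\pi_\mu^\circ.$$
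Apply the Hoeffding decomposition conditionally on $\mathcal D_1,\mathcal D_2$. With Proposition 3.1, it gives
$$\tilde\delta-\delta-\frac1m\sum_{i\in\mathcal D_3}(\Pi(Z_i)-2\delta)=W_1+W_2+W_3+W_4+W_5.$$
Here $W_1$ is the degenerate part of the U-statistic, and
$$W_2=\frac1m\sum_{i\in\mathcal D_3}\big((\pi-\Pi)(Z_i)-2(\bar\delta-\delta)\big),\qquad W_3=-\sum_{\mu\notin\mathcal A\cup\mathcal B}w_\mu,$$
$$W_4=\sum_{\mathcal B}(\bar a_\mu\cdot v_\mu-w_\mu),\qquad W_5=\sum_{\mathcal B}(\hat a_\mu-\bar a_\mu)\cdot v_\mu.$$
Every index with $h_\mu\ge T_1$ is in $\mathcal A$. The other indices are tame, and $\sum'$ denotes a sum over them. If $T^\circ=T$, then $\mathcal B$ is empty and the terms involving it are absent.

*Upper bound for $W_1$.* We have $\mathbb EW_1^2\le Cm^{-2}\mathbb EQ(Z,Z')^2$, where $Z,Z'$ are two observations of $\mathcal D_3$. For $x\ne x'$, the sum of $(|x-x'|/h_\mu)^{1/2}$ over all $\mu$ with $x,x'\in S_\mu$ is bounded. Moreover,
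$$\iint_{S_\mu^2}\Big(\frac h{|x-x'|}\Big)^{1/2}g(x)g(x')\,dx\,dx'\le Ch^dp_\mu\sup_{S_\mu}g.$$
Apply the Cauchy–Schwarz inequality with these weights. Since $|Q_\mu|\le Ch^{-d-1}|y-y'|$ and $|Q_\mu^\circ|\le Ch^{-d}$,
$$\mathbb EQ^2\le C\sum_\mu p_\mu\sup_{S_\mu}g\,\Big(h^{-d-2}\,\mathbb P(\mu\in\mathcal A)+h^{-d}\,\mathbb E\big(|\hat a_\mu|^2\mathbf 1\{\mu\in\mathcal B\}\big)\Big).\tag{7.12}$$
The levels with $h\ge T_1$ contribute at most $CT_1^{-d-2}=C(m\varepsilon)^2$.

For the other levels, use (7.8) and (7.11). With $t=h/T(\lambda_\mu)$, the term involving $\mathcal A$ is at most
$$C(m\varepsilon)^2\nu_\mu\,t^{-d-2}\min(1,t^{d+3}).$$
With $t=h/T^\circ(\lambda_\mu)$, Lemma 7.5 and (7.5) bound the term involving $\mathcal B$ by
$$C(m\varepsilon)^2\nu_\mu\,t^{-d}\min(1,t^{d+1}).$$
Each is at most $C(m\varepsilon)^2\nu_\mu\varpi(t)$. By (7.10), $\|W_1\|_2\le C\varepsilon$.

*Upper bound for $W_2$.* By (7.2),
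$$\pi-\Pi=-\sum_{\mu\notin\mathcal A}\pi_\mu+\sum_{\mathcal B}\hat a_\mu\cdot\pi_\mu^\circ.$$
Lemma 7.5 and $V\le T^{-2}$ give $\|\hat a_\mu\mathbf 1\{\mu\in\mathcal B\}\|_2\le C/h$. Lemma 7.1, bounded overlap and the Minkowski inequality at fixed $z$ then give $\|(\pi-\Pi)(Z)\|_2\le CT_1^\eta$. The summands of $W_2$ are conditionally i.i.d. and centered, so $\|W_2\|_2\le Cm^{-1/2}T_1^\eta$.

*Upper bound for $W_3$.* By (7.3),
$${\sum}'p_\mu h^{\beta+\gamma-1}\le CT_1^{\beta+\gamma-1}\le C\varepsilon.$$
An index lies outside $\mathcal A\cup\mathcal B$ exactly when $h<T^\circ(\hat\lambda_\mu)$. Use Lemma 7.1, the Minkowski inequality, and (7.9)–(7.11) with $U=T^\circ$. Since $D_{T^\circ}\le\varepsilon$,
$$\|W_3\|_2\le C\varepsilon+C\varepsilon{\sum}'\nu_\mu(t_\mu+t_\mu^{2\gamma})\min(1,t_\mu^{-2\gamma-1})\le C\varepsilon.$$

*Upper bound for $W_4$.* For $\mu\in\mathcal B$, Lemmas 7.1 and 7.5 give
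$$|\bar a_\mu\cdot v_\mu-w_\mu|\le Cq_\mu h^\gamma\big(T(\hat\lambda_\mu)+b_\mu^\gamma+\mathbf 1_{\Omega_\mu}\big)+Cp_\mu h^{\beta+\gamma-1}.$$
We have $\mathbb P(\Omega_\mu)^{1/2}\le\mathbb P(\Omega_\mu)^{1/4}\,\mathbb P(\mu\in\mathcal B)^{1/4}$. Arguing as for $W_3$, now with $U=T$, we obtain for every $u>0$
$$\|W_4\|_2\le C\varepsilon+C_u{\sum}'\nu_\mu\varpi(t_\mu)\,D_T(\lambda_\mu)\Big(T(\lambda_\mu)+b(\lambda_\mu)^\gamma+(\lambda_0/\lambda_\mu)^u\Big).$$
Choose $u$ with $\lambda_0^u\le\varepsilon$. By (7.3), the power functions $D_TT$, $D_Tb^\gamma$ and $D_T\cdot(\lambda_0/\lambda)^u$ are at most $\varepsilon$ at both endpoints. Thus $\|W_4\|_2\le C\varepsilon$.

*Upper bound for $W_5$.* We have $W_5=\sum_{i\in\mathcal D_2}\xi_i\zeta_i$, where $\zeta_i=\sum_{\mathcal B}\omega_{\mu i}\cdot v_\mu$ depends only on design points. Hence $\mathbb EW_5^2\le L\sum_i\mathbb E\zeta_i^2$. Since $|v_\mu|\le C\lambda_\mu h^{d+\gamma}$, Lemma 7.5 gives
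$$|\zeta_i|\le\frac Cm{\sum}'\frac{\lambda_\mu}{\hat\lambda_\mu}\,\frac{h^{d+\gamma}}{\max(h,|X_i-x_\mu|)^{d+1}}.$$
On one level, the last fraction sums to at most $Ch^{\gamma-1}$. The Minkowski inequality, conditionally on $X_i$, yields $\|\zeta_i\|_2\le CT_1^{\gamma-1}/m$. Therefore $\|W_5\|_2\le Cm^{-1/2}T_1^\eta$.

Adding the five bounds proves the proposition. $\square$

**Proof of Theorem 5.3**

We have $1\le\gamma_d<d/2+1$, and Hölder classes are nested up to a change of $L$. Moving $(\beta,\gamma)$ towards $(1,\gamma_d)$ if necessary, we may assume that $\beta+\gamma\le d/2+3$. This preserves (5.3) and any strict inequality in it. Lemma 7.1 then applies with $(\beta,\gamma)$.

Define the objects of Section 7.2 with $\gamma_d$ in place of $\gamma$, $\kappa=0$ and $\theta=1/2$. Then $T(\lambda)=(\lambda/m)^{1/(d+2)}$, $T_0\le\ell$ and $T_0^{\gamma_d}=\varepsilon$, and the first two relations of (7.4) hold. Together with $\gamma_d\ge1$, these are the only facts on the tuning used in Lemmas 7.3 and 7.4 and in (7.11). For $1\le\tau\le\ln n$ and large $n$, every $h<\tau T_1$ is tame.

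We repeat the previous proof with $\tau T_1$ in place of $T_1$. Here $W_4=W_5=0$. In (7.12), use
$$t^{-d-2}\min(1,(t/\tau)^{d+3})\le\varpi(t)/\tau.$$
This gives $\|W_1\|_2\le C(m\tau)^{-1/2}$. As before, $\|W_2\|_2\le Cm^{-1/2}(\tau T_1)^\eta$.

For $h<\tau T_1$, the quantity $q_\mu h^\gamma$ is at most $(\tau T_1)^{\gamma-\gamma_d}$ times its analogue for $\gamma_d$. Hence (7.9)–(7.11) give
$$\|W_3\|_2\le C(\tau T_1)^{\beta+\gamma-1}+Cm^{-1/2}\tau^{2\gamma_d+1}(\tau T_1)^{\gamma-\gamma_d}.$$
Recall that $T_1=m^{-1/(d+2)}$. For $\tau=1$, the three bounds are $O(m^{-1/2})$. For $\tau=\ln n$ and strict inequalities in (5.3), they are $o(m^{-1/2})$, and the central limit theorem concludes. $\square$

### 7.4 Proofs of the lower bounds

**Proof of Proposition 5.2**

The noise is standard normal, with density $\varphi$, and independent of the design. We use Le Cam's method (see Tsybakov (2009), Chapter 2). Suppose that, for some $\delta_0$, two priors give $\delta\ge\delta_0+\Delta$ and $\delta\le\delta_0-\Delta$, and that the two laws of the sample are within total variation $1/2$. Then the minimax absolute risk is at least $\Delta/4$.

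The squared Hellinger distance $\mathcal H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ is jointly convex and subadditive on products. Total variation is at most $\mathcal H$, and
$$\mathcal H^2\le\int\frac{(p-p')^2}{p+p'}\le2\mathcal H^2.$$

Fix a smooth even density $g_0$, supported in $B(0,1)$ and equal to a constant $c_0>0$ on $B(0,1/2)$. Fix a smooth $f_0$, supported in $B(0,2)$ and equal to the first coordinate $x^{(1)}$ on $B(0,1)$. Below, $c_1>0$ is a small constant.

For a fixed smooth compactly supported $u$, a sum of disjointly supported translates of $r^tu(\cdot/r)$, with $r\le1$, has bounded $\|\cdot\|_{(t)}$ norm. This gives **H2** and **H3** in all constructions when $L\ge L_0$. In the first three, $g$ is supported in $[-1,1]^d$, so **H4** holds too.

*The exponent $1/2$.* Take $g=g_0$ and $f=\pm f_0/(2\sqrt n)$. Then $\mathcal H^2\le1/4$ and $\delta=\pm c/\sqrt n$.

For the next two bounds, divide $B(0,1/2)$ into $h^{-d}$ cubes of side $h$ and centers $x_k$, where $1/h$ is an integer. Take a real smooth $\chi\ne0$ with support in $(-1/2,1/2)^d$. Set $\Psi=\partial\chi+\mathrm i\,\partial^2\chi$ and $\Psi_k=\Psi((\cdot-x_k)/h)$. Then
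$$\int\Psi=0,\qquad c_2:=\operatorname{Im}\int\bar\Psi\,\partial\Psi=-2\int(\partial^2\chi)^2\ne0.$$

*The exponent $\theta_2$.* This is the classical argument. Take $f=f_0$, and compare $g_0$ with
$$g=g_0\Big(1+h^\gamma\sum_k\sigma_k\operatorname{Re}\Psi_k\Big),$$
where the $\sigma_k$ are independent random signs. The two values of $\delta$ differ by $ch^{2\gamma}$. Let $a=c_0h^{2\gamma+d}\int(\operatorname{Re}\Psi)^2$, and let $\sigma'$ be an independent copy of $\sigma$. The $\chi^2$-divergence equals
$$\mathbb E\Big(1+a\sum_k\sigma_k\sigma_k'\Big)^n-1\le\exp(Cn^2h^{4\gamma+d})-1.$$
Take $h\sim c_1n^{-2/(4\gamma+d)}$.

*The exponent $\theta_1$.* Let the $\sigma_k$ now be independent and uniform on the complex unit circle. Take
$$g=g_0\Big(1+h^\gamma\sum_k\operatorname{Re}(\sigma_k\Psi_k)\Big),\qquad f_\pm=\pm h^\beta\sum_k\operatorname{Im}(\sigma_k\Psi_k).$$
Since $2\int\operatorname{Re}(\sigma\Psi)\,\partial\operatorname{Im}(\sigma\Psi)=c_2$ for $|\sigma|=1$,
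$$\delta=\pm c_0^2h^{\beta+\gamma-1}(c_2+O(h^\gamma)).$$

Each cube has probability $c_0h^d$ for all $\sigma$. Condition on which cube, if any, contains each observation. The cubes are then independent. Let $N_k$ be the number of observations in cube $k$.

If $N_k=1$, the two laws in this cube coincide, because $\sigma_k\Psi_k(x)$ has the same law as its conjugate.

If $N_k\ge2$, convexity reduces the comparison to $\sigma_k$ uniform on a pair $\{\sigma,-\sigma\}$. Let $p_\pm$ be the joint densities of the design points for $\pm\sigma$. Let $\varphi_\pm$ be the joint densities of responses with means $\pm h^\beta\operatorname{Im}(\sigma\Psi_k(X_i))$. The two laws are $(p_+\varphi_\pm+p_-\varphi_\mp)/2$, so their squared Hellinger distance is at most
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\,\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le CN_kh^{2\gamma}\cdot N_kh^{2\beta}.$$
Altogether,
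$$\mathcal H^2\le Ch^{2\beta+2\gamma}\sum_k\mathbb E\big(N_k(N_k-1)\big)\le Cn^2h^{2\beta+2\gamma+d}.$$
Take $h\sim c_1n^{-2/(2\beta+2\gamma+d)}$.

*The exponent $\theta_3$.* For $d=1$ we have $\theta_3\ge1/2$, so let $d\ge2$.

*Step 1: the priors.* Set
$$\ell=n^{-1/(\gamma+d)},\qquad h=c_1\ell^{(s+2\gamma+2d)/(2s+d+2)}.$$
The last exponent is at least $1$, so $h\le\ell/4$. Also $h^s=c_1^sn^{-\theta_3}$.

For $r\in\{\ell,h\}$, set $g_r=r^\gamma g_0(\cdot/r)$ and $M_r=r^{s-2\gamma-d}$. Note that $M_r\to\infty$. Let $\mathcal C_\ell$ and $\mathcal C_h$ be independent homogeneous Poisson processes on $\mathcal R=[0,R]^d$, with mean numbers of points $M_\ell$ and $M_h$. With $t_*=(-5,\dots,-5)$, define
$$\tilde g=g_0(\cdot-t_*)+\sum_{t\in\mathcal C_\ell}g_\ell(\cdot-t)+\sum_{t\in\mathcal C_h}g_h(\cdot-t),\qquad g=\frac{\tilde g}{\int\tilde g},\qquad f_\pm=\pm\sum_{t\in\mathcal C_h}f_0(\cdot-t).$$

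Let $E$ be the event that $M_r/2\le|\mathcal C_r|\le2M_r$ for both values of $r$, and that all centers are more than $4$ apart. For $n$ large, and then $R$ large, $\mathbb P(E)\ge15/16$.

We have $M_r\int g_r\le1$ and $M_r\int_{\{g_r>0\}}g_r^{1-\kappa}\le C$. On $E$, therefore, $1\le\int\tilde g\le5$, the laws belong to $\mathcal P$, and
$$\pm\delta\ge cM_hh^{2\gamma+d}=ch^s.\tag{7.13}$$

*Step 2: a more informative experiment.* Let each center independently emit a Poisson cluster of points $(x,y)$, with intensity

- $2ng_0(x-t_*)\varphi(y)$ for $t_*$;
- $2ng_\ell(x-t)\varphi(y)$ for $t\in\mathcal C_\ell$;
- $2ng_h(x-t)\varphi(y\mp(x-t)^{(1)})$ for $t\in\mathcal C_h$.

Given centers in $E$, the union of the clusters is an i.i.d. sample from $(f_\pm,g)$, whose size is Poisson with mean at least $2n$.

Reveal the partition into clusters, but not the random centers or their types. The cluster of $t_*$ has the same law under both signs. List each other nonempty cluster in random order. By the marking theorem, these clusters form a Poisson process on the disjoint union of the spaces $(\mathbb R^{d+1})^k$, $k\ge1$. Its intensity is $I_k+I_k^\pm$, where
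$$I_k=\frac{M_\ell\,e^{-2}}{R^dk!}\int_{\mathcal R}\prod_{i=1}^k2ng_\ell(x_i-t)\varphi(y_i)\,dt,$$
$$I_k^\pm=\frac{M_h\,e^{-2nh^{\gamma+d}}}{R^dk!}\int_{\mathcal R}\prod_{i=1}^k2ng_h(x_i-t)\varphi\big(y_i\mp(x_i-t)^{(1)}\big)\,dt.$$
The squared Hellinger distance between two finite Poisson processes is at most that between their intensities (Reiss (1993), Section 3.2). Hence
$$\mathcal H^2\le\int|I_1^+-I_1^-|+\sum_{k\ge2}\int\frac{(I_k^+-I_k^-)^2}{I_k}.\tag{7.14}$$

*Step 3: the distance.* Since $g_0$ is even, $I_1^+=I_1^-$ unless $x_1$ is within $h$ of the boundary of $\mathcal R$. The first term of (7.14) thus tends to $0$ as $R\to\infty$, with $n$ fixed.

Let $k\ge2$ and suppose that $I_k^\pm>0$. Then all the $x_i$ are within $h$ of some $t_0\in\mathcal R$. They are therefore within $\ell/2$ of every $t\in\mathcal R\cap B(t_0,\ell/4)$, a set of volume at least $(\ell/4)^d$. It follows that
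$$I_k\ge\frac{cM_\ell\ell^d}{R^dk!}(2c_0n\ell^\gamma)^k\prod_i\varphi(y_i).$$
In $I_k^+-I_k^-$, the variable $t$ ranges over a set of volume at most $(2h)^d$. We apply the Cauchy–Schwarz inequality in $t$. For $|u_i|\le h$,
$$\int\frac{\big(\prod_i\varphi(y_i-u_i)-\prod_i\varphi(y_i+u_i)\big)^2}{\prod_i\varphi(y_i)}\,dy=4\sinh\Big(\sum_iu_i^2\Big)\le4ke^kh^2.$$
Also $\int g_h^2=Ch^{2\gamma+d}$ and $n\ell^{-\gamma}=\ell^{-2\gamma-d}$. Integrating in $y$, in $x$ and then in $t$ gives
$$\int\frac{(I_k^+-I_k^-)^2}{I_k}\le\frac{C^k}{k!}\,\frac{M_h^2}{M_\ell}\,h^2\Big(\frac h\ell\Big)^{d+(2\gamma+d)k}.$$
The sum over $k\ge2$ is at most
$$C\,\frac{M_h^2}{M_\ell}\,h^2\Big(\frac h\ell\Big)^{4\gamma+3d}=C\,\frac{h^{2s+d+2}}{\ell^{s+2\gamma+2d}}=Cc_1^{2s+d+2}.$$
So $\mathcal H\le1/2$ for $c_1$ small and $R$ large.

*Step 4: return to $n$ observations.* Given an estimator $\check\delta$, apply it to $n$ points drawn without replacement from the union of the clusters, and guess the sign from the result. Guess arbitrarily if there are fewer than $n$ points; this has probability at most $1/16$ for large $n$.

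Under one of the two signs, the guess is wrong with probability at least $1/4$. Hence, with probability at least $1/8$, it is wrong, $E$ holds and $n$ points are available. Given centers in $E$ and the total number of points, the selected points are i.i.d. from $(f_\pm,g)$. By (7.13),
$$\sup_{\mathcal P}\mathbb E|\check\delta-\delta|\ge ch^s\ge cn^{-\theta_3}.$$
The four bounds together prove the proposition. $\square$

**Proof of Proposition 5.3**

Use the construction of Step 1 without wide bumps, and with $\lceil M_r\rceil$ bumps of width $r=c_1h$. Place them deterministically, so far apart that the kernel links no two bumps. For the sign $+$, we have $\delta\ge cr^s$. Since $\partial K(0)=0$,
$$|\mathbb E\hat\delta^K|\le CM_r\,r^{2\gamma+2d}\,h^{-d-2}r^2=Cc_1^{d+2}r^s.$$
For $c_1$ small, the bias is therefore at least $ch^s$. This settles the case where $h$ is bounded away from zero.

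For small $h$, take also $f=0$ and $g=g_0$. Set $A_{i'}=h^{-d-1}\partial K((X_1-X_{i'})/h)$. These variables are i.i.d. given $X_1$, so $\mathbb E(A_2A_3)\ge0$, and
$$\mathbb E(\hat\delta^K)^2=\frac4{n(n-1)^2}\,\mathbb E\Big(\sum_{i'\ge2}A_{i'}\Big)^2\ge\frac{4\,\mathbb EA_2^2}{n(n-1)}\ge\frac c{n^2h^{d+2}}.$$
Finally, $\max(h^s,n^{-1}h^{-(d+2)/2})\ge n^{-2s/(2s+d+2)}$. $\square$

### 7.5 Proofs of Theorems 5.1 and 5.2

Since $\mathbb E\Pi(Z_1)^2\le C$, Theorem 5.1 follows from Propositions 5.1 and 5.2.

The three inequalities (5.1) are equivalent to $\theta_1\ge1/2$, $\theta_2\ge1/2$ and $\theta_3\ge1/2$. This gives the first part of Theorem 5.2. For admissible $\theta>1/2$, the bound of Proposition 5.1 is $o(1/n)$, and (5.2) follows from the central limit theorem. $\square$
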